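# Breakdown Points of Trimmed Estimators with Several Candidates and with Losses Unbounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract**

The theorem of Vandev and Neykov (1998) on weighted trimmed estimators requires nonnegative losses and a majority of retained observations. We remove both restrictions. The losses need only lie above a known function of the parameter and satisfy a corresponding fullness condition. The estimator may return $L$ candidates, one of which must stay in a compact set. For nonnegative $d$-full losses and $n\ge c=L(L+1)(d-1)/2$, it withstands $\lfloor (Ln-c-1)/(L+1)\rfloor$ outliers, and no equivariant method does better in all such models. We also find exact breakdown points for trimmed regression and regression–scale estimators with data in general position, including heavy-tailed errors outside one boundary case. For every fixed linear design we characterize the number of candidates that an equivariant method needs.

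*Mathematics Subject Classification:* Primary 62F35; Secondary 62J05.

*Keywords:* Breakdown point, $d$-fullness, Trimmed likelihood, Least Trimmed Squares, List estimators, Packings.

## 1 Introduction

A trimmed estimator is fitted to the $k$ observations, out of $n$, that it explains best. The Least Median of Squares (LMS) and Least Trimmed Squares (LTS) estimators of Rousseeuw (1984) are the standard examples. Vandev (1993) traced their robustness to a compactness property of the losses, called $d$-fullness. Vandev and Neykov (1998, Theorem 1) extended this to the set $R(k)$ of minimizers of a weighted sum of the $k$ smallest losses. For nonnegative $d$-full losses, $n\ge 3d$ and $(n+d)/2\le k\le n-d$, they obtained the lower bound $(n-k)/n$ for the breakdown point.

Müller and Neykov (2003) sharpened this bound to $\min\{n-k,k-d\}/n$, in the convention used below, and Dimova and Neykov (2004) relaxed the compactness requirement. For LTS the bound meets the upper bound for equivariant estimators; see Rousseeuw and Leroy (1987), Davies and Gather (2005) and Müller (2013). Two limitations remain. Negative log-likelihoods with a scale parameter are unbounded below, and we shall see that $d$-fullness then does not suffice. Also, a single equivariant estimate cannot survive a majority of outliers.

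A known response to the second limitation is to return a short list. The idea comes from coding theory and was brought to robust estimation by Charikar, Steinhardt and Valiant (2017). For regression with a fraction $\alpha$ of good observations, Karmalkar, Klivans and Kothari (2019) and Diakonikolas et al. (2021) obtain lists of length $O(1/\alpha)$ under distributional assumptions. We borrow from this literature the device of counting large, nearly disjoint subsamples. Our aim is the exact finite sample answer.

In this paper we define a trimmed estimator $R_L(k)$ with at most $L$ candidates, the first of which is given by $R(k)$. Theorem 1 bounds its breakdown point for all $d\le k\le n$ and allows losses unbounded below. Theorem 2 shows that, for all $n$, $d$ and $L$, no equivariant method has a better guarantee over all $d$-full models. Furthermore:

- In linear regression with $p$ covariates in general position and an unbounded loss, Theorem 1 gives the exact breakdown point for all $k\ge p$, all $L$ and all weights. If $n\ge L(L+1)(p-1)/2$, no equivariant list exceeds the best of these values at almost all samples.

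- When the scale is estimated too, and no $p+1$ observations are fitted exactly, Theorem 1 is again exact apart from one boundary case. The fullness parameter depends on the weights and on the tail of the errors. For heavy tails this goes beyond the earlier theory already for $R(k)$ itself.

- When only the responses can be corrupted, we give a necessary and sufficient condition, valid for every design, for an equivariant list of length $L$ to withstand $n-k$ outliers. For almost every regression design with $2\le p<n$ and $L<\binom np$, the highest breakdown point is $\lfloor L(n-p)/(L+1)\rfloor/n$.

The estimators involve a search over subsamples. We do not consider their computation, or how to tell which candidate is the good one.

Section 2 contains the definitions and the general theorems. Sections 3, 4 and 5 treat the three settings above. Theorem 1 is proved where it is stated, and the other theorems are proved in Section 6.

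## 2 Breakdown point of a list and fullness above a floor

Let $\Theta$ be a topological space. A *list estimator of length $L$* returns a nonempty list of at most $L$ points of $\Theta$. It may have several possible outputs, just as $R(k)$ may contain several minimizers, and all of them are taken into account.

**Definition 1.** A list estimator $T$ *withstands $m$ replacements* at a sample if some compact set meets every list that $T$ can return after at most $m$ observations are replaced. Its breakdown point $\varepsilon_n^*(T)$ is the largest such $m\le n$, divided by $n$.

For $L=1$ this is the definition used by Vandev and Neykov (1998).

Fix a function $\varphi:\Theta\to\mathbb R$, the *floor*. The sample is represented by real functions $F=\{f_1,\dots,f_n\}$ with $f_i\ge\varphi$, and a replacement may be any real function $\ge\varphi$. Fix weights $w_1,\dots,w_k\ge0$ with $w_k>0$, and let $W$ be their sum. An *$r$-set* is a subset of $\{1,\dots,n\}$ with $r$ elements. For an $r$-set $J$ with $r\le k$, put

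$$D_J(\theta)=(w_1+\dots+w_{k-r})\varphi(\theta)+\sum_{l=1}^r w_{k-r+l}\,f_{J,l}(\theta),$$

where $f_{J,1}(\theta)\le\dots\le f_{J,r}(\theta)$ are the ordered values $f_i(\theta)$, $i\in J$. Lowering some values to $\varphi(\theta)$ cannot raise an order statistic, so

$$D_J\le D_H\quad\text{whenever } J\subset H. \tag{1}$$

The set $R(k)$ consists of the minimizers of $\min_{|H|=k}D_H$.

**Definition 2.** Let $1\le d\le k$. The set $F$ is *$(d,\varphi)$-full*, for the given weights, if $\{\theta:D_J(\theta)\le C\}$ lies in a compact set for every $d$-set $J$ and every $C$.

Recall that $F$ is *$d$-full* if $\max_{i\in J}f_i$ has compact lower level sets for every $d$-set $J$. If $\varphi=0$, then $D_J\ge w_k\max_{i\in J}f_i$. Hence a nonnegative $d$-full set is $(d,0)$-full for all weights.

**Definition 3.** The estimator $R_L(k)$ selects pairs $(H_j,\theta_j)$ for $j=1,\dots,L$ and returns the $\theta_j$. At step $j$, a $k$-set is *admissible* if it shares at most $d-1$ elements with each of $H_1,\dots,H_{j-1}$. The procedure stops if there is no such set. Otherwise let $\delta_j$ be the infimum of $D_H(\theta)$ over admissible $H$ and all $\theta$, and let $(H_j,\theta_j)$ be any admissible pair attaining it. If it is not attained, take any admissible pair with $D_{H_j}(\theta_j)\le\max(\delta_j,0)+1$.

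When $R(k)$ is nonempty, it is exactly the set of possible values of $\theta_1$.

Call a sequence of index sets a *$d$-packing* if any two of its terms share at most $d-1$ elements. For $d\le k\le n$, let $m_L(k,d)$ be the largest $m\le n-k$ for which no $d$-packing consists of one $(n-m)$-set and $L$ sets of size $k$. The value $m=0$ always qualifies. Put

$$c=L(L+1)(d-1)/2 .$$

**Theorem 1.** *Let $1\le d\le k\le n$ and $L\ge1$, and let $F$ be $(d,\varphi)$-full. Then*

$$\varepsilon_n^*(R_L(k))\ge m_L(k,d)/n .$$

*Moreover $m_L(k,d)\ge\min\{n-k,\ Lk-c-1\}$, with equality if $k\ge L(d-1)$. In particular, the breakdown point is at least $(n-k)/n$ whenever $(L+1)k>n+c$.*

**Proof.** Fix $\theta_0\in\Theta$ and put $C=1+\max\{0,\max_{|H|=k}D_H(\theta_0)\}$. Choose a compact set $K$ containing $\{D_J\le C\}$ for all $d$-sets $J$. Both $C$ and $K$ depend only on the original sample.

Replace at most $m=m_L(k,d)$ functions, and write $D'_H$ for the new criteria. Let $G$ be a set of $n-m$ untouched indices and let $H_0\subset G$ be a $k$-set. Consider any run of the procedure.

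Suppose that $j\le L$ and $|H_l\cap G|\le d-1$ for all $l<j$. Then $H_0$ is admissible at step $j$, so this step is carried out. Since $\delta_j\le D'_{H_0}(\theta_0)=D_{H_0}(\theta_0)$, we have $D'_{H_j}(\theta_j)\le C$. If $H_j\cap G$ contains a $d$-set $J$, then (1) gives

$$D_J(\theta_j)=D'_J(\theta_j)\le D'_{H_j}(\theta_j)\le C,$$

so $\theta_j\in K$. This must happen for some $j\le L$. Otherwise $G,H_1,\dots,H_L$ would be a $d$-packing, contrary to the choice of $m$.

By the Bonferroni inequality, a $d$-packing of $L+1$ sets with total size $t$ covers at least $t-c$ indices. With $t=n-m+Lk$ this forces $m\ge Lk-c$, which gives the bound on $m_L(k,d)$.

Conversely, suppose that all prescribed sizes are at least $L(d-1)$. Give each pair of sets $d-1$ common elements of its own, and fill each set up with private elements. This *standard packing* covers exactly $t-c$ indices. It therefore exists when $k\ge L(d-1)$ and $Lk-c\le m\le n-k$, which gives the equality. **Q.E.D.**

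Let $k_L$ be the least $k$ for which there is no $d$-packing of $L+1$ sets of size $k$. Then $d\le k_L\le n$ and $m_L(k_L,d)=n-k_L$. If $n\ge c$, then $\lfloor(n+c)/(L+1)\rfloor\ge L(d-1)$, and the last two paragraphs of the proof give

$$k_L=\Big\lfloor\frac{n+c}{L+1}\Big\rfloor+1,\qquad n-k_L=\Big\lfloor\frac{Ln-c-1}{L+1}\Big\rfloor. \tag{2}$$

**Remark 1.** (i) For $L=1$ and $\varphi=0$, Theorem 1 is the bound of Müller and Neykov (2003). Its last condition then reads $k\ge(n+d)/2$, so it contains the theorem of Vandev and Neykov (1998).

(ii) For fixed $d$ and $L$, the guarantee $(n-k_L)/n$ tends to $L/(L+1)$ as $n\to\infty$.

(iii) For nonnegative $d$-full losses on a Euclidean space, one ranked list serves all lengths $L\le L_0$ at once. Let $\Lambda_L$ be an output of $R_L(k_L)$ and put $S_{L_0}=\Lambda_{L_0}$. Going downwards, let $S_L$ consist of one nearest point of $S_{L+1}$ for each member of $\Lambda_L$, a device familiar from incremental clustering. If $\Lambda_L$ and $S_{L+1}$ have members of norm at most $B$, then $S_L$ has one of norm at most $3B$. Since $k_{L+1}\le k_L$, each of the nested lists $S_L$ withstands $n-k_L$ replacements.

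To state optimality, consider the linear model

$$y_i=A_i\theta+\varepsilon_i,\qquad i=1,\dots,n, \tag{3}$$

with known matrices $A_i$ and possibly vector-valued responses. We write $y$ and $A$ for the stacked responses and matrices, and $y_H$ and $A_H$ for their parts indexed by $H$. A list estimator is *equivariant* if its outputs at $y+Av$ are its outputs at $y$ translated by $v$. This holds for $R_L(k)$ whenever $f_i$ is a function of $y_i-A_i\theta$.

**Theorem 2.** *For all $1\le d\le n$ and $L\ge1$ there is a model (3) with the following two properties. The losses $\|y_i-A_i\theta\|^2$ are $d$-full for every $y$. Every equivariant list estimator of length $L$ has breakdown point at most $(n-k_L)/n$ at every $y$, even if only responses are replaced.*

## 3 Lists of estimates in the linear regression model

Let $y_i=x_i^T\beta+\varepsilon_i$ with $x_i\in\mathbb R^p$ and $n\ge p$, and write $r_i(\beta)=y_i-x_i^T\beta$. In this section and the next, a replaced observation is an arbitrary point of $\mathbb R^{p+1}$. The $x_i$ are *in general position* if every $p$ of them form a basis. Equivariance is required only at designs of rank $p$.

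Let $\rho:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing and unbounded, with $\rho(0)=0$. Take $f_i(\beta)=\rho(|r_i(\beta)|)$, $\varphi=0$ and $d=p$. For $L=1$ this class includes LMS, LTS and the rank-based estimators of Hössjer (1994).

**Theorem 3.** *(a) If the $x_i$ are in general position and $p\le k\le n$, then $\varepsilon_n^*(R_L(k))=m_L(k,p)/n$.*

*(b) Let $n\ge c=L(L+1)(p-1)/2$. No equivariant list estimator of length $L$ has a breakdown point greater than $\lfloor(Ln-c-1)/(L+1)\rfloor/n$ at Lebesgue-almost all samples.*

By (a) and (2), $R_L(k_L)$ attains the value in (b) at every sample in general position. For example, with $n=100$ and $p=10$, one LTS fit withstands 45 outliers and three fits withstand 61.

Theorem 1 also applies to grouped logistic regression, with groups as observations. Suppose that every group contains a success and a failure. Then each negative log-likelihood is nonnegative and tends to infinity with $|x_i^T\beta|$. For covariates in general position we obtain the lower bound $m_L(k,p)/n$.

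## 4 Regression and scale under light-tailed and heavy-tailed errors

Let the errors have density proportional to $\sigma^{-1}\exp\{-\rho(|\varepsilon|/\sigma)\}$, where $\rho$ is as in Section 3 and

$$\rho(u)/\log u\to\gamma\in(1,\infty]\qquad(u\to\infty).$$

Exponential power distributions have $\gamma=\infty$. The Student distribution with $\nu$ degrees of freedom has $\gamma=\nu+1$. On $\Theta=\mathbb R^p\times(0,\infty)$ take

$$f_i(\beta,\sigma)=\log\sigma+\rho(|r_i(\beta)|/\sigma),\qquad\varphi(\beta,\sigma)=\log\sigma .$$

No positive lower bound is imposed on $\sigma$, and $\sigma\to0$ counts as breakdown. Put $W_j=w_{k-j+1}+\dots+w_k$ and $W_0=0$. Let $s$ be the least positive integer with $\gamma W_s>W$.

**Theorem 4.** *Let the $x_i$ be in general position, and suppose that no $\beta$ fits $p+1$ observations exactly. Let $d=p+s\le k\le n$. Then $F$ is $(d,\varphi)$-full and*

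$$\varepsilon_n^*(R_L(k))\ge m_L(k,p+s)/n .$$

*Equality holds if $s=1$ or $\gamma W_{s-1}<W$.*

Thus equality is left open only when $s>1$ and $\gamma W_{s-1}=W$.

**Remark 2.** (i) For $\gamma=\infty$ we have $s=1$. The case $L=1$ then recovers the value found by Vandev and Neykov (1998, Theorem 3), without their constraint that $\sigma$ stay above a positive constant.

(ii) Take Student errors, unit weights and $L=1$, and suppose that $k/(\nu+1)$ is not an integer. Under the assumptions of Theorem 4 the breakdown point is

$$\frac1n\min\Big\{n-k,\ k-p-1-\Big\lfloor\frac{k}{\nu+1}\Big\rfloor\Big\}.$$

These losses are $(p+1)$-full in the original sense, as Theorem 4 with weights $(0,\dots,0,1)$ shows. Yet for Cauchy errors, large $n$ and $k$ near $n/2$, the value is about $1/4$ rather than $1/2$. So nonnegativity cannot simply be deleted from the earlier theorem. For untrimmed estimators of this type, see He, Simpson and Wang (2000) and Mizera and Müller (2002).

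## 5 Linear models with a fixed design

We return to model (3) with $\theta\in\mathbb R^p$, and allow only the responses to be replaced. The design is arbitrary and may contain replications. For a single regression estimate the optimum is known from Müller (1995) and Mili and Coakley (1996). For lists, the packing bound can now be exceeded, because a given design need not realize every packing.

**Definition 4.** A sequence $H_1,\dots,H_r$ of $k$-sets is *separable* if for each $j\le r$ there are a response vector $z$ and parameters $v_1,\dots,v_j$, all of which may depend on $j$, such that

$$z_{H_a}=A_{H_a}v_a\quad(a\le j),\qquad v_j\ne v_a\quad(a<j).$$

If every $A_H$ with $|H|=k$ has rank $p$, the terms of a separable sequence are distinct. We then denote the greatest possible length by $\lambda(k)$.

**Theorem 5.** *Let $1\le k\le n$. An equivariant list estimator of length $L$ that withstands $n-k$ replacements at every $y$ exists if and only if every $A_H$ with $|H|=k$ has rank $p$ and $L\ge\lambda(k)$. In that case it can be chosen so that its list $\Lambda(y)$ satisfies*

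$$\operatorname{dist}(\theta,\Lambda(y))\le M_A\,\|y_H-A_H\theta\| \tag{4}$$

*for all $y$, all $\theta$ and all $k$-sets $H$, where $M_A$ depends only on the design and $k$.*

For scalar regression, with $n\times p$ design matrix $X$, there is a closed form.

**Theorem 6.** *Let $2\le p<n$, $1\le L<\binom np$ and $m^*=\lfloor L(n-p)/(L+1)\rfloor$, and let only responses be replaced.*

*(a) For every $X$ in general position, every equivariant list estimator of length $L$ has breakdown point at most $m^*/n$ at every $y$.*

*(b) For Lebesgue-almost every $X$ we have $\lambda(n-m^*)\le L$. Hence the estimator of Theorem 5 attains $m^*/n$ at every $y$.*

**Remark 3.** (i) The number $m^*$ is the generalized Singleton radius of Shangguan and Tamo (2020). Brakensiek, Gopi and Makam (2023) showed that generic codes attain it when the uncorrupted symbols are exact. Theorem 5 is what allows arbitrary errors in the uncorrupted responses at the same radius and list length.

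(ii) For $L=1$, Theorems 3 and 6 both give $\lfloor(n-p)/2\rfloor/n$. For longer lists, outliers in the covariates can do strictly more harm. With $n=100$, $p=10$ and $L=3$, the optimum is 67 outliers for almost every fixed design, against 61 in Section 3.

## 6 Appendix

Our first lemma extends the classical translation argument to $L+1$ fits.

**Lemma 1.** *In model (3), let $v_0,\dots,v_L$ be distinct, and suppose that $z_{H_a}=A_{H_a}v_a$ for some $z$ and some index sets $H_0,\dots,H_L$. Let $T$ be equivariant of length $L$. Then for every $y$ there is an $a$ such that no compact set meets all outputs of $T$ at the response vectors that agree with $y$ on $H_a$.*

**Proof of Lemma 1.** Otherwise one compact set $K$ serves for all $a$. Let $\Lambda_t$ be an output at $y+tz$. Then $\Lambda_t-tv_a$ is an output at $y+t(z-Av_a)$, which agrees with $y$ on $H_a$. So $\Lambda_t$ meets each of the $L+1$ sets $K+tv_a$. For large $t$ these are disjoint, a contradiction. **Q.E.D.**

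**Proof of Theorem 2.** Take a $d$-packing $H_0,\dots,H_L$ of sets of size $k_L-1$. Let $\Theta=\mathbb R^{L+1}$, with standard basis $e_0,\dots,e_L$. Let $V_i$ consist of the vectors with coordinate sum zero and support in $\{a:i\in H_a\}$. Let $A_i$ be the orthogonal projection with kernel $V_i$.

A $d$-set $J$ lies in at most one $H_a$. A vector in $\bigcap_{i\in J}V_i$ therefore has at most one nonzero coordinate, and so is zero. Thus $A_J$ is injective and the losses are $d$-full.

If $i\in H_a\cap H_b$, then $e_a-e_b\in V_i$. So we may define $z_i=A_ie_a$ for $i\in H_a$, and $z_i=0$ for the remaining indices. By Lemma 1, no equivariant list of length $L$ withstands $n-k_L+1$ replacements. **Q.E.D.**

**Lemma 2.** *In the models of Sections 3 and 4, $R_L(k)$ does not withstand $n-k+1$ replacements.*

**Proof of Lemma 2.** We treat both models together by setting $\sigma=1$ in the first. Given a compact $K$, choose $B\ge1$ such that $\|\beta\|\le B$ and $1/B\le\sigma\le B$ on $K$. Let $u$ be a unit vector, and replace $n-k+1$ observations by $(x,y)=(tu,\,t(B+1))$.

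At $\beta=(B+1)u$ and $\sigma=1$, the new observations have zero residuals. There all the $D'_H$ are bounded by a constant $C\ge0$ independent of $t$. Hence every selected pair has $D'_{H_j}(\theta_j)\le C+1$.

Every $k$-set $H$ contains a new observation, whose residual on $K$ is at least $t$. So $D'_H\ge w_k\rho(t/B)-W\log B$ on $K$. For large $t$, no candidate lies in $K$. **Q.E.D.**

**Proof of Theorem 3.** (a) For a $p$-set $J$, $\max_{i\in J}|r_i(\beta)|\to\infty$ as $\|\beta\|\to\infty$. So $F$ is $p$-full, and Theorem 1 gives the lower bound.

Put $m=m_L(k,p)+1$. If $m=n-k+1$, Lemma 2 applies. Otherwise there is a $p$-packing $G,H_1,\dots,H_L$ with $|G|=n-m$ and $|H_j|=k$. Replace the observations outside $G$ by $(0,0)$. Each $H_j$ contains at most $p-1$ original observations, so $D'_{H_j}$ vanishes on an affine subspace of positive dimension. The procedure may therefore select $H_1,\dots,H_L$ with all candidates outside any given compact set.

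(b) Put $k=k_L-1=\lfloor(n+c)/(L+1)\rfloor\ge L(p-1)$, and take a standard packing $H_0,\dots,H_L$ of $k$-sets. We construct a random sample.

Let $v_0,\dots,v_L$ be independent standard normal vectors in $\mathbb R^p$, and put $\Pi_{ab}=(v_a-v_b)^\perp$. If $p\ge2$, draw the block $(x_i)_{i\in H_a\cap H_b}$ from the conditional law of $p-1$ independent standard normal vectors, given that they span $\Pi_{ab}$. The blocks are drawn independently given $v_0,\dots,v_L$. All other $x_i$ and all $y_i$ are independent and standard normal.

Given $v_a$, the hyperplanes $\Pi_{ab}$, $b\ne a$, are independent. Each has a density with respect to the rotation invariant law, which is the law of the span of $p-1$ standard normal vectors. Hence each partial sample $(x_i,y_i)_{i\in H_a}$ has an absolutely continuous law.

If $k\ge p$, it follows that $X$ has rank $p$ almost surely. If $k<p$, then $p=1$ or $L=1$. The whole of $X$ is then absolutely continuous, with the same conclusion.

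Let $T$ be equivariant of length $L$. Let $E_a$ be the set of partial samples on $H_a$ for which no compact set meets all outputs of $T$ at all their completions. The values $z_i=x_i^Tv_a$, $i\in H_a$, are consistent on overlaps. By Lemma 1, almost surely the partial sample on some $H_a$ lies in $E_a$. So some $E_a$ is not a null set. By Fubini's theorem, the set of its completions is not null either. At none of these samples does $T$ withstand $n-k_L+1$ replacements, and (2) finishes the proof. **Q.E.D.**

**Proof of Theorem 4.** For a $(p+1)$-set $I$, the function $\max_{i\in I}|r_i(\beta)|/(1+\|\beta\|)$ is continuous and positive, and it has a positive lower limit at infinity. So all these functions are bounded below by some $\eta>0$. In any $(p+s)$-set $J$, the $s$ largest absolute residuals are therefore at least $\eta(1+\|\beta\|)$. This gives

$$D_J(\beta,\sigma)\ge W\log\sigma+W_s\,\rho\big(\eta(1+\|\beta\|)/\sigma\big).$$

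Choose a finite $\gamma'<\gamma$ with $\gamma'W_s>W$. There is a constant $C_1$ such that $\rho(u)\ge\gamma'\log u-C_1$ for all $u>0$. Thus $D_J\le C$ implies, for a constant $C_2$,

$$W\log\sigma\le C,\qquad(\gamma'W_s-W)\log(1/\sigma)+\gamma'W_s\log(1+\|\beta\|)\le C_2 .$$

These two inequalities bound $\sigma$, $1/\sigma$ and $\|\beta\|$. Hence $F$ is $(d,\varphi)$-full, and Theorem 1 applies.

For equality put $m=m_L(k,d)+1$. By Lemma 2 we may assume $m\le n-k$. Take a $d$-packing $G,H_1,\dots,H_L$ with $|G|=n-m$ and $|H_j|=k$, and replace the observations outside $G$ by $(0,0)$.

Each $H_j$ contains at most $p+s-1$ original observations. Let $\beta_j$ fit $p$ of them exactly, or all of them if there are fewer. At most $s-1$ residuals in $H_j$ are then nonzero. If $r>0$ bounds their absolute values, then

$$D'_{H_j}(\beta_j,\sigma)\le W\log\sigma+W_{s-1}\,\rho(r/\sigma).$$

Under either stated condition this tends to $-\infty$ as $\sigma\to0$. So the likelihood is unbounded on every $H_j$, and the procedure may select these sets with arbitrarily small scales. **Q.E.D.**

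**Proof of Theorem 5.** Suppose that $A_Hv=0$ for some $k$-set $H$ and some $v\ne0$. Then $y+tAv$ agrees with $y$ on $H$, while a list translated by $tv$ leaves every compact set as $t\to\infty$. So the rank condition is necessary, and we assume it from now on.

Let $\hat\theta_H(y)$ be the least squares estimate based on $H$, and put $r_H(y)=y_H-A_H\hat\theta_H(y)$. Both are linear in $y$.

*Sufficiency.* For a nonempty collection $\mathcal H$ of $k$-sets, let $Z(\mathcal H)$ be the common kernel of the maps $r_I$, $I\in\mathcal H$. A linear map that vanishes on $Z(\mathcal H)$ factors through $(r_I)_{I\in\mathcal H}$. There are finitely many triples $(\mathcal H,H,H')$. So there is one constant $M$ such that, whenever $\hat\theta_H-\hat\theta_{H'}$ vanishes on $Z(\mathcal H)$,

$$\|\hat\theta_H(y)-\hat\theta_{H'}(y)\|\le M\max_{I\in\mathcal H}\|r_I(y)\|\quad\text{for all }y. \tag{5}$$

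Given $y$, inspect the $k$-sets in increasing order of $\|r_H(y)\|$, breaking ties in a fixed order. Retain $H$ if

$$\|\hat\theta_H(y)-\hat\theta_{H'}(y)\|>M\|r_H(y)\|$$

for every $H'$ retained before it. Let $H_1,\dots,H_r$ be the retained sets, and let $\Lambda(y)$ consist of their estimates. This rule is equivariant.

Fix $j\le r$. By (5) and the order of inspection, none of the maps $\hat\theta_{H_j}-\hat\theta_{H_a}$, $a<j$, vanishes identically on $Z(\{H_1,\dots,H_j\})$. A real vector space is not a finite union of proper subspaces, so these maps are all nonzero at some $z$ in that space. Taking $v_a=\hat\theta_{H_a}(z)$ verifies Definition 4. Hence $r\le\lambda(k)$.

For every $k$-set $H$, retained or not, $\Lambda(y)$ has a member within $M\|r_H(y)\|$ of $\hat\theta_H(y)$. Also

$$\|r_H(y)\|\le\|y_H-A_H\theta\|,\qquad\|\hat\theta_H(y)-\theta\|\le\|A_H^+\|\,\|y_H-A_H\theta\|,$$

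where $A_H^+$ is the pseudoinverse. This proves (4). Applying (4) with $\theta=0$ and an untouched $k$-set shows that the rule withstands $n-k$ replacements.

*Necessity.* Let $T$ be equivariant of length $L$ and withstand $n-k$ replacements at every $y$. Let $B_H(y)$ be the supremum of $\operatorname{dist}(\hat\theta_H(y),\Lambda)$ over all outputs $\Lambda$ at all $y'$ with $y'_H=y_H$. It is finite and depends on $y$ only through $y_H$. By equivariance, it does not change when $A_Hv$ is added to $y_H$. Every output at $y$ meets the closed ball $\mathcal B_H(y)$ with centre $\hat\theta_H(y)$ and radius $B_H(y)$.

Let $H_1,\dots,H_r$ be separable. We show by induction on $j$ that the balls of $H_1,\dots,H_j$ are pairwise disjoint at some $y$. This is trivial for $j=1$.

Suppose that it holds for $j-1$ at $y$, and take $z,v_1,\dots,v_j$ from Definition 4. Then

$$\mathcal B_{H_a}(y+tz)=\mathcal B_{H_a}(y)+tv_a\qquad(a\le j).$$

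Two balls with $v_a\ne v_b$ are disjoint for large $t$. If $v_a=v_b$ with $a\ne b$, then $a,b<j$, and the two balls remain disjoint. This completes the induction, and so $L\ge r$. **Q.E.D.**

Theorem 6 needs two more lemmas. The first is a real analogue of the generalized Singleton bound for linear codes; compare Roth (2022).

**Lemma 3.** *Let $X$ be in general position, $2\le p\le k$, $1\le L<\binom np$ and $(L+1)(k-p)+p+1\le n$. Then there are $z\in\mathbb R^n$ and distinct $v_0,\dots,v_L$ such that each $Xv_a$ agrees with $z$ in at least $k$ coordinates.*

**Proof of Lemma 3.** If $k=p$, choose $z$ outside the finitely many proper subspaces on which some $p+1$ coordinates can be fitted exactly. The $\binom np$ interpolating vectors are then distinct.

Let $k>p$. Take $v_0=0$ and a vector $v_1\ne0$ orthogonal to $x_1,\dots,x_{p-1}$. Put $z_i=0$ for $i<p$. Let $z$ agree with $Xv_0$ on $k-p+1$ further coordinates, and with $Xv_1$ on another $k-p+1$. Write $Q=\{1,\dots,p-2\}$.

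Suppose that $2\le j\le L$ and that $z$ is defined on a set $U$ of $j(k-p)+p+1$ coordinates. Suppose also that distinct $v_0,\dots,v_{j-1}$ each fit at least $k$ of these coordinates, including those in $Q$. The sets

$$S_a=\{i\in U\setminus Q:z_i=x_i^Tv_a\}$$

have at least three elements each. By general position, any two of them share at most one element. In particular, they are proper subsets of $U\setminus Q$.

The theorem of de Bruijn and Erdős (1948) states that proper subsets of an $N$-element set that cover each pair exactly once number at least $N$. Since $|U\setminus Q|=j(k-p)+3>j$, some pair lies in no $S_a$. Let $v_j$ interpolate $z$ on $Q$ and this pair. It differs from the earlier vectors. Extend $z$ to $k-p$ new coordinates by $z_i=x_i^Tv_j$. The construction ends with $(L+1)(k-p)+p+1\le n$ coordinates in use, and we set the others to zero. **Q.E.D.**

The next lemma is, in substance, the real-matrix case of a result of Brakensiek, Gopi and Makam (2023); see also Alrabiah, Guruswami and Li (2024, Theorem 2.11). We include a short proof, using their idea of parity checks with prescribed zeros.

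**Lemma 4.** *Let $L\ge1$, and let $H_0,\dots,H_L$ be $k$-sets with $(L+1)(k-p)\ge n-p>0$. There is a set $S\subset\{0,\dots,L\}$ with $|S|\ge2$ such that, for almost every $X$, the equations $z_{H_a}=X_{H_a}v_a$, $a\in S$, force these $v_a$ to be equal.*

**Proof of Lemma 4.** Choose a coordinatewise maximal vector of nonnegative integers $(q_0,\dots,q_L)$ subject to

$$\sum_{a\in S}q_a\le\Big|\bigcup_{a\in S}H_a\Big|-p\quad\text{for all nonempty }S. \tag{6}$$

By maximality, every $a$ lies in a set for which (6) is an equality. If all such sets were singletons, every $q_a$ would equal $k-p$. The total would then be at least $n-p$, which gives equality for the whole index set, a contradiction. So equality holds for some $S$ with $|S|\ge2$. Put $U=\bigcup_{a\in S}H_a$.

Form a matrix $P$ with columns indexed by $U$. For each $a\in S$ it has $q_a$ rows with independent indeterminates in the columns $H_a$ and zeros elsewhere. There are $|U|-p$ rows. By (6), any $r\ge1$ rows together have nonzero entries in at least $r+p$ columns. After any $p$ columns are deleted, Hall's theorem therefore gives a matching of the rows with the remaining columns. So all maximal minors are nonzero polynomials. Fix real values for which none of them vanishes.

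Let the $p$ columns of $X^0$ be a basis of $\ker P$. A vector of $\ker P$ with $p$ zero coordinates is zero, so any $p$ rows of $X^0$ are independent. Suppose that $z_{H_a}=X^0_{H_a}v_a$ for $a\in S$. Each row of $P$ is supported in one of these $H_a$ and annihilates $X^0v_a$, so it annihilates $z_U$. Hence $z_U=X^0v$ for some $v$, and $v_a=v$ for all $a\in S$.

For every $X$, the linear system in the unknowns $z_U$ and $(v_a)_{a\in S}$ has the $p$-dimensional space of solutions $(X_Uv,v,\dots,v)$. At $X_U=X^0$ it has no others. Its rank is therefore maximal there, and it remains maximal outside the zero set of a nonzero polynomial in $X$. **Q.E.D.**

**Proof of Theorem 6.** Put $k^*=n-m^*=p+\lceil(n-p)/(L+1)\rceil$.

(a) The number $k=k^*-1$ satisfies the assumptions of Lemma 3. By Lemma 1, no equivariant list of length $L$ withstands $n-k=m^*+1$ replacements at any $y$.

(b) Almost every $X$ is in general position and satisfies the conclusion of Lemma 4 for all of the finitely many sequences of $L+1$ sets of size $k^*$. No such sequence is separable, because Definition 4 fails at the last term indexed by $S$. Initial segments of separable sequences are separable, so $\lambda(k^*)\le L$. Theorem 5 and part (a) complete the proof. **Q.E.D.**
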